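\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}
\title{A Strassen-type theorem for higher-order convex functions\\ and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract}:
\begin{quote}
By Strassen's theorem, an inequality $\E f(X)\le \E f(Y)$ that holds for all convex functions is an average of two-point Jensen inequalities. We determine what replaces this theorem for the $(p,a,b)$-convex functions, which generate higher-order stochastic dominance. After a common measure is added to the two laws, every valid inequality is an average of valid inequalities in which $X$ takes at most $m$ values and $Y$ at most $m+1$. For $m\ge p+1$ the mass that must be added is of exact order $1/m$ in the worst case. For $m\le p$ no finite mass suffices. Among the consequences are a stable Pratt-type theorem and a sharp finiteness principle for approximation by $n$-convex functions. In particular, the Hyers--Ulam stability theorem for convex functions extends to $3$-convex functions, with best constant $2$, and fails for every higher order.
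\end{quote}

\noindent{\small Keywords: $(p,a,b)$-convex functions, Strassen's theorem, stochastic dominance, risk aversion, Hyers--Ulam stability, nonnegative splines.}

\section{Introduction}

Take a convex function $f$ and a lottery with two outcomes. Jensen's inequality compares the expected value of $f$ with its value at the mean. In a precise sense, convex functions satisfy no other inequality of this kind. If $\E f(X)\le\E f(Y)$ for every convex $f$, then the pair of laws is an average of pairs that consist of a point and a two-point lottery with that mean \citep{sherman,strassen,rs}. Now integrate a convex increasing function $p$ times, starting from a point $a$ where it vanishes. \citet{light} calls the result $(p,a,b)$-convex and proves that it satisfies the stronger inequality
\begin{equation}\label{eq:light}
f\left(a+\|Y-a\|_{p+1}\right)\le \E f(Y).
\end{equation}
Such functions satisfy many further inequalities, and we ask how all of them are assembled from small ones.

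The answer has three parts. First, the literal analogue of Strassen's theorem is false: inequalities with a bounded number of points do not generate all the others by averaging. Second, it becomes true if the same measure may be added to both laws, an operation that does not change the inequality. If the left side of each small inequality may use $m\ge p+1$ points, the mass that has to be added is of exact order $1/m$. Third, the number $p+1$ is sharp. With fewer points, no finite mass is enough.

We give four applications. The first shows that inequalities with $p+1$ points on one side and $p+2$ on the other determine, up to a constant factor, how far a function is from being $(p,a,b)$-convex. The second is a stable version of Pratt's theorem for degrees of risk aversion. The third decomposes ordinary higher-degree stochastic dominance. The fourth decides, for every $n$, whether an approximately $n$-convex function must be uniformly close to an $n$-convex one. It must for $n=3$, and it need not for any $n\ge4$.

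Section \ref{sec:main} states the main theorem and relates it to earlier work. Section \ref{sec:app} contains the applications and Section \ref{sec:sum} concludes. The longer proofs are collected in the Appendix.

\section{The family of Jensen-type inequalities}\label{sec:main}

Fix $a<b$ and an integer $p\ge1$, and put $r:=p+1$. Measures are finite Borel measures on $[a,b]$, and sets of measures carry the weak topology. The set of $(p,a,b)$-convex functions is
\[
\mathfrak I(p,a,b):=\{f\in C^p([a,b]) : f^{(p)}\text{ is convex and increasing},\ f^{(1)}(a)=\dots=f^{(p)}(a)=0\}.
\]
For probability measures $\mu,\nu$ we write $\mu\preceq_p\nu$ if $\int f\,d\mu\le\int f\,d\nu$ for all $f\in\mathfrak I(p,a,b)$. The functions $(x-t)_+^r$ with $t\ge a$ belong to $\mathfrak I(p,a,b)$. Approximating $f^{(p)}$ by piecewise linear functions therefore gives
\begin{equation}\label{eq:order}
\mu\preceq_p\nu\iff \int (x-t)_+^r\,(\nu-\mu)(dx)\ge0\quad\text{for all }t\in[a,b].
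\end{equation}
Inequality (\ref{eq:light}) is the case in which $\mu$ is a point mass.

Orders of the form (\ref{eq:order}) go back to \citet{fishburn}; see also \citet{lp}. When the first $p+1$ moments agree, $\preceq_p$ is the increase in risk of degree $p+2$ of \citet{ekern}, also called the $(p+2)$-convex order \citep{dls}. Generating such orders by elementary transfers is a classical theme \citep{mgt,muller}. When the moments agree, duality shows that $\nu-\mu$ is a limit of positive combinations of divided differences. However, it gives no bound on the total mass of these combinations, and that bound is the content of Strassen's theorem. \citet[Problem 6]{mn} ask whether the $3$-convex order between discrete measures has a characterization in the manner of Sherman.

\begin{definition}
Let $\mathcal E_m$ be the compact set of pairs $\mu'\preceq_p\nu'$ such that $\mu'$ is supported on at most $m$ points and $\nu'$ on at most $m+1$ points. An \emph{$m$-decomposition} of a pair $(\mu,\nu)$ of probability measures consists of finite nonnegative measures $\zeta$ on $[a,b]$ and $\pi$ on $\mathcal E_m$ such that
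\begin{equation}\label{eq:dec}
\mu+\zeta=\int\mu'\,d\pi(\mu',\nu'),\qquad \nu+\zeta=\int\nu'\,d\pi(\mu',\nu').
\end{equation}
The mass of $\zeta$ is the \emph{excess} of the decomposition.
\end{definition}

For the convex order, Strassen's theorem provides a $1$-decomposition with excess $0$. The role of $\zeta$ can be seen in an example of \citet[Remark 4.1]{brady}. The inequality
\[
f(0)+3f(2)+3f(5)\le 3f(1)+3f(4)+f(6)
\]
holds when $f'''\ge0$, and it splits into two four-point inequalities once $f(3)$ is added to both sides. Our main result says how much has to be added in general.

\begin{theorem}\label{thm:main}
There are constants $0<c_p\le C_p<\infty$, depending only on $p$, with the following properties.

(i) Let $m\ge p+1$. Then $\mu\preceq_p\nu$ if and only if $(\mu,\nu)$ has an $m$-decomposition with excess at most $C_p/m$. If $\mu$ and $\nu$ are finitely supported, $\pi$ can be taken finitely supported. If $\mu$ and $\nu$ have the same first $p+1$ moments, so does $\pi$-almost every pair.

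(ii) For every $m\ge p+1$ there is a pair $\mu\preceq_p\nu$ all of whose $m$-decompositions have excess at least $c_p/m$.

(iii) There is a pair $\mu\preceq_p\nu$ that has no $p$-decomposition.

The pairs in (ii) and (iii) can be taken finitely supported, with the same first $p+1$ moments.
\end{theorem}

\begin{remark}
(i) Divide (\ref{eq:dec}) by its total mass. The theorem then reads as follows. With probability $O(1/m)$, replace both $X$ and $Y$ by a draw from a suitable common lottery. The new variables can be coupled with a random state so that, in each state, the first takes at most $m$ values, the second takes at most $m+1$ values, and their conditional laws are ordered.

(ii) Part (i) gives a characterization of the kind sought by \citet{mn}, for every order. Part (ii) shows that without $\zeta$ there is none by pairs of bounded size.
\end{remark}

We prove Theorem \ref{thm:main} by decomposing the function of $t$ in (\ref{eq:order}). For a finite set $T\subset(a,b]$, let $\Sp(T)$ be the space of functions
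\[
h(t)=\sum_{x\in T}s_x\,(x-t)_+^r,\qquad t\ge a.
\]
We call them \emph{splines}, and we call $x$ a \emph{knot} of $h$ if $s_x\ne0$. They are exactly the $C^{r-1}$ piecewise polynomials of degree at most $r$ that have their breaks in $T$ and vanish on $[b,\infty)$. Put
\[
\sigma_h:=\sum_{x\in T}s_x(\delta_x-\delta_a),\qquad \|h\|:=|\sigma_h|([a,b]).
\]
We call $\|h\|$ the \emph{cost} of $h$, and the atoms of $\sigma_h$ the \emph{atoms} of $h$. By (\ref{eq:order}), finitely supported laws satisfy $\mu\preceq_p\nu$ exactly when $\nu-\mu=\sigma_h$ for a spline $h\ge0$. A \emph{mixture} is an integral $\int g\,d\pi(g)$, where $\pi$ is a finite measure on a set of nonnegative splines of bounded cost. Finally, let
\[
N_r:=2r+1\ \text{ for odd }r,\qquad N_r:=2r\ \text{ for even }r.
\]

\begin{proposition}\label{prop:up}
There is a constant $C$, depending only on $r$, such that the following hold for every spline $h\ge0$.

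(i) $h$ is a finite sum of nonnegative splines of total cost at most $C\|h\|$. Each of them has at most $N_r$ atoms, of which at most $r$ are negative and at most $r+1$ are positive.

(ii) For $m\ge r$, $h$ is a finite sum of nonnegative splines of total cost at most $(1+C/m)\|h\|$. Each of them has at most $m$ negative and at most $m+1$ positive atoms.

(iii) If $r=2$ and $h$ is supported in $(a,b)$, then (i) holds with $C=2$.
\end{proposition}

\begin{proposition}\label{prop:low}
(i) Some nonnegative spline supported in $(a,b)$ is not a mixture of splines with fewer than $N_r$ atoms.

(ii) Let $r=2$ and $A<2$. There is a nonnegative spline $h$ supported in $(a,b)$ such that $\int\|g\|\,d\pi>A\|h\|$ whenever $h=\int g\,d\pi$ is a mixture of splines with at most four atoms.
\end{proposition}

The Appendix proves both propositions and Theorem \ref{thm:main}. The idea is that an indecomposable nonnegative spline has as many zeros as its knots allow. The zeros keep the spline small, so it can be cut into short pieces cheaply. To reach the sharp number $N_r$, we spread out the knots that lie too close together, and then insert new knots between the zeros in a way that creates no further zeros. Three tools are adapted from elsewhere: zero counting for splines \citep{schumaker}, knot insertion \citep{boehm}, and a local length scale for nonnegative functions of the type used by \citet{fp}.

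\section{Applications}\label{sec:app}

\subsection{The distance to the $(p,a,b)$-convex functions}

Suppose that a function almost satisfies the small inequalities. We ask whether it is close to a function that satisfies all of them. For $f\in C([a,b])$ put
\[
e_m(f):=\sup_{(\mu,\nu)\in\mathcal E_m}\int f\,d(\mu-\nu),\qquad d(f):=\inf_{g\in\mathfrak I(p,a,b)}\ \sup_{[a,b]}|f-g|.
\]
Clearly $e_m(f)\le2d(f)$. Let $A_p(m)$ be the least constant $A$ such that $2d(f)\le A\,e_m(f)$ for all $f$, with $A_p(m)=\infty$ if there is none.

\begin{theorem}\label{thm:dist}
$A_p(m)=\infty$ for $m\le p$, and $1+c_p/m\le A_p(m)\le1+C_p/m$ for $m\ge p+1$.
\end{theorem}

\begin{proof}
The set $\mathfrak I(p,a,b)$ is a convex cone that contains the constants. The Hahn--Banach theorem gives
\[
2d(f)=\sup_{\mu\preceq_p\nu}\int f\,d(\mu-\nu).
\]
In (\ref{eq:dec}) the mass of $\pi$ is one plus the excess, so Theorem \ref{thm:main}(i) yields the upper bound.

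Conversely, suppose that $2d(f)\le Ae_m(f)$ for all $f$, and let $\mu\preceq_p\nu$ be mutually singular. By the separation theorem, $(\nu-\mu)/A$ lies in the closed convex hull of the compact set $\{\nu'-\mu':(\mu',\nu')\in\mathcal E_m\}$. Hence $\nu-\mu=\int(\nu'-\mu')\,d\pi$ for some $\pi$ of mass $A$. By the minimality of the Jordan decomposition, $\zeta:=\int\mu'\,d\pi-\mu$ is nonnegative. This is an $m$-decomposition with excess $A-1$. Every ordered pair is an average of a mutually singular ordered pair and pairs $(\delta_x,\delta_x)$, so every ordered pair has an $m$-decomposition with excess at most $A-1$. Parts (ii) and (iii) of Theorem \ref{thm:main} finish the proof.
\end{proof}

\subsection{Risk aversion}

Let $f$ and $l$ be continuous loss functions on $[0,B]$, where $f$ is strictly increasing and $f(0)=0$. Extending \citet{pratt}, \citet{light} calls $l$ \emph{$(p+1)$-more risk averse} than $f$ if $\E l(Y)\le l(c)$ implies $\|f(Y)\|_{p+1}\le f(c)$. He shows that this holds when $l\circ f^{-1}$ is $(p,0,f(B))$-convex.

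Theorem 2 in the July 2020 version of that paper also asserts the converse, but comparisons with sure losses are too weak for this. Take $f(x)=x^2$ and $l(x)=x^4+(x^4-1)_+$, with $B>1$. Then $l$ is a strictly increasing convex function of $f^2$, so $l$ is $2$-more risk averse than $f$. Yet $l\circ f^{-1}$ is not differentiable. Theorem \ref{thm:dist}, applied to $l\circ f^{-1}$, gives a converse that also tolerates errors in the observed choices.

\begin{corollary}
Let $\varepsilon>0$. Suppose that $\E l(X)\le\E l(Y)+\varepsilon$ whenever $X$ has at most $p+1$ outcomes, $Y$ has at most $p+2$ outcomes, and
\[
\E(f(X)-t)_+^{p+1}\le\E(f(Y)-t)_+^{p+1}\quad\text{for all }t\ge0.
\]
Then $|l-\phi\circ f|\le(1+C_p)\varepsilon$ on $[0,B]$ for some $(p,0,f(B))$-convex function $\phi$. If the numbers of outcomes are lowered to $p$ and $p+1$, no constant makes this conclusion true for all continuous $l$.
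\end{corollary}

\subsection{Stochastic dominance}

Let $\mathfrak U$ be the set of $f\in C^p([a,b])$ such that $f^{(1)},\dots,f^{(p)}\ge0$ and $f^{(p)}$ is convex and increasing. Write $\mu\preceq_{\mathfrak U}\nu$ if $\int f\,d\mu\le\int f\,d\nu$ for all $f\in\mathfrak U$. This is the usual stochastic dominance of degree $p+2$ on $[a,b]$, stated for losses.

\begin{corollary}
Let $m\ge p+1$. Then $\mu\preceq_{\mathfrak U}\nu$ if and only if (\ref{eq:dec}) holds for some $\zeta$ of mass at most $C_p/m$ and some $\pi$ carried by pairs $\mu'\preceq_{\mathfrak U}\nu'$ in which each law is supported on at most $(p+1)(m+1)$ points.
\end{corollary}

\begin{proof}
Sufficiency is clear. By Taylor expansion at $a$, $\mu\preceq_{\mathfrak U}\nu$ means that $\mu\preceq_p\nu$ and that the vector
\[
v(\mu,\nu):=\Big(\int(x-a)^j\,d(\nu-\mu)\Big)_{j=1}^p
\]
is nonnegative. For finitely supported laws, take a finite $m$-decomposition with pairs $(\mu_i,\nu_i)$ and weights $\pi_i$. The vector $(\pi_i)$ lies in the polyhedral cone $\{\lambda\ge0:\sum_i\lambda_iv(\mu_i,\nu_i)\ge0\}$. The extreme rays of this cone have at most $p+1$ nonzero coordinates. Writing $(\pi_i)$ as a sum of vectors on extreme rays regroups the pairs as required. The functions in $\mathfrak U$ are increasing, so the rounding argument in the proof of Theorem \ref{thm:main}(i) extends this to all laws.
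\end{proof}

\subsection{Hyers--Ulam stability of higher-order convexity}

For $x_0<\dots<x_n$ put $w_i=\prod_{j\ne i}(x_i-x_j)^{-1}$. We call $f:(a,b)\to\mathbb R$ \emph{$\varepsilon$-approximately $n$-convex} if
\begin{equation}\label{eq:approx}
\sum_{i=0}^nw_if(x_i)\ge-\varepsilon\sum_{i=0}^n|w_i|\quad\text{for all }x_0<\dots<x_n\text{ in }(a,b).
\end{equation}
For $\varepsilon=0$ these are the $n$-convex functions \citep{popoviciu}. A smooth $f$ is $n$-convex when $f^{(n)}\ge0$. For $n=2$, \citet{hu} proved that (\ref{eq:approx}) puts $f$ within a constant multiple of $\varepsilon$ of a convex function. Best uniform approximation by $n$-convex functions is studied in \citet{brown}, but we know of no stability theorem for $n\ge3$.

We obtain one from a finiteness principle, similar in spirit to that of \citet{fil} for nonnegative interpolation. For $S\subseteq(a,b)$ let $d_S(f):=\inf_g\sup_S|f-g|$, where $g$ ranges over the $n$-convex functions on $(a,b)$.

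\begin{theorem}\label{thm:fin}
Let $n\ge3$. Put $N=2n-1$ for even $n$ and $N=2n-2$ for odd $n$. There is a constant $A_n$, depending only on $n$, such that every $f:(a,b)\to\mathbb R$ satisfies
\[
d_{(a,b)}(f)\le A_n\sup_{|S|\le N}d_S(f).
\]
With $N-1$ in place of $N$ there is no such constant, even for $f\in C([a,b])$. The best value of $A_3$ is $2$.
\end{theorem}

\begin{proof}
Put $r=n-1$, so that $N=N_r$. We use a classical criterion (see \citealp{popoviciu}, or \citealp[Lemma 2.2]{brady}, together with mollification). A finitely supported signed measure $\sigma$ on $(a,b)$ is nonnegative on all $n$-convex functions if and only if it annihilates the polynomials of degree at most $r$ and $\int(x-t)_+^r\,d\sigma\ge0$ for all $t$. Equivalently, $\sigma=\sigma_h$ for a spline $h\ge0$ supported in $(a,b)$. Finite-dimensional duality now gives, for finite $S$,
\begin{equation}\label{eq:dS}
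d_S(f)=\sup\Big\{-\int f\,d\sigma_h:\ h\ge0,\ \operatorname{supp}h\subset(a,b),\ \operatorname{supp}\sigma_h\subseteq S,\ \|h\|\le1\Big\}.
\end{equation}
Let $\varepsilon:=\sup_{|S|\le N}d_S(f)$, which we may assume finite. Split the spline in (\ref{eq:dS}) by Proposition \ref{prop:up}(i). Each summand $g$ lies between $0$ and $h$ and has at most $N$ atoms, so $-\int f\,d\sigma_g\le\varepsilon\|g\|$. Thus $d_S(f)\le C\varepsilon$ for all finite $S$. By Proposition \ref{prop:up}(iii) we can take $C=2$ when $n=3$.

For each nonempty finite $S$ choose an $n$-convex $g_S$ with $|f-g_S|\le C\varepsilon+1/|S|$ on $S$. By Tychonoff's theorem the net $(g_S)$ has a subnet that converges pointwise in $[-\infty,\infty]$. The limit is within $C\varepsilon$ of $f$ everywhere, and it is $n$-convex.

For sharpness, suppose that the inequality holds for all $f\in C([a,b])$ with a constant $A$ and sets of size at most $N'$. Let $\mathcal M$ be the compact set of measures $\sigma_g$ such that $g\ge0$, $\|g\|\le1$, and $g$ has at most $N'$ atoms. If $h\ge0$ is supported in $(a,b)$, then (\ref{eq:dS}) gives
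\[
-\int f\,d\sigma_h\le A\|h\|\sup_{\sigma\in\mathcal M}\Big(-\int f\,d\sigma\Big)\quad\text{for all }f\in C([a,b]).
\]
By separation, $h=\int g\,d\pi$ for a measure $\pi$ on $\mathcal M$ of mass $A\|h\|$. Proposition \ref{prop:low} shows that $N'\ge N$, and that $A\ge2$ when $n=3$ and $N'=4$.
\end{proof}

A measure on $n+1$ points that annihilates the polynomials of degree less than $n$ is a multiple of $\sum_iw_i\delta_{x_i}$. By (\ref{eq:dS}), condition (\ref{eq:approx}) therefore says that $d_S(f)\le\varepsilon$ whenever $|S|\le n+1$. Since $N=n+1$ for $n=3$ and $N>n+1$ for $n\ge4$, we obtain the following.

\begin{corollary}
Every $\varepsilon$-approximately $3$-convex function is within $2\varepsilon$ of a $3$-convex function, and the factor $2$ is optimal. For each $n\ge4$ there are continuous $1$-approximately $n$-convex functions at arbitrarily large uniform distance from the $n$-convex functions.
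\end{corollary}

A break between the orders three and four is also known in shape-preserving approximation \citep{kl}.

\section{Summary}\label{sec:sum}

Every inequality between expectations that holds for all $(p,a,b)$-convex functions is an average of inequalities with at most $p+1$ and $p+2$ points on their two sides, once a common measure of bounded mass is added. These numbers of points are optimal, and allowing $m$ points brings the added mass down at the exact rate $1/m$. By duality, this settles the stability of higher-order convexity. We have not determined how the constants grow with $p$.

\section{Appendix}

Below, $C$ and $c$ denote positive constants that depend only on $r$ unless we say otherwise. Away from the knots,
\begin{equation}\label{eq:top}
h^{(r)}(t)=(-1)^rr!\,\sigma_h((t,b]).
\end{equation}
For $h\in C^{r-1}$, the \emph{order} $\ord_th$ is the largest $k\le r$ such that $h^{(j)}(t)=0$ for all $j<k$. We call $t$ a \emph{flat} point of $h$ if $\ord_th=r$. A spline $h$ is flat at $a$ exactly when $\sigma_h$ annihilates the polynomials of degree at most $r$.

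Two elementary estimates are used repeatedly. The first is Markov's inequality: $\max_I|P^{(j)}|\le C|I|^{-j}\max_I|P|$ for polynomials of degree at most $r$. For the second, suppose that each of $h,\dots,h^{(r-1)}$ has a zero in an interval $J$. Repeated integration gives
\begin{equation}\label{eq:small}
\sup_J|h^{(j)}|\le|J|^{r-j}\sup_J|h^{(r)}|,\qquad 0\le j<r.
\end{equation}
By Rolle's theorem, this applies when the zeros of $h$ in $J$ have total order at least $r$.

\subsection*{Minimal splines}

\begin{lemma}\label{lem:rolle}
Let $h$ be a spline that is flat at $\beta$ and does not vanish identically on any subinterval of $[\alpha,\beta]$. If its zeros in $[\alpha,\beta)$ have total order $Z$, then $h$ has at least $Z$ knots in $(\alpha,\beta)$.
\end{lemma}

\begin{proof}
Let $L_0$ list the zeros of $h$ in $[\alpha,\beta]$, each repeated according to its order. It has $Z+r$ entries. For $j\le r-2$, form $L_{j+1}$ from $L_j$ by lowering each multiplicity by one and adding a maximizer of $|h^{(j)}|$ in each gap between consecutive distinct entries. By induction, $L_j$ lists $Z+r-j$ zeros of $h^{(j)}$ with multiplicities at most $r-j$, and $h^{(j)}$ does not vanish identically on any of its gaps. Thus $L_{r-1}$ has $Z+1$ distinct entries. As $h^{(r-1)}$ is piecewise linear, each of the $Z$ open gaps contains a knot.
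\end{proof}

A nonzero $h\ge0$ in $\Sp(T)$ is \emph{$T$-minimal} if every $g\in\Sp(T)$ with $|g|\le h$ is a multiple of $h$. Equivalently, $h$ spans an extreme ray of the cone of nonnegative elements of $\Sp(T)$. We call a nonzero spline \emph{anchored} if each of $h,\dots,h^{(r-1)}$ has a zero in $[a,x_1]$, where $x_1$ is its smallest knot.

\begin{lemma}\label{lem:min}
Let $h$ be $T$-minimal. Then its support is an interval $[\alpha,\beta]$. Let $Z$ be the total order of its zeros in $[\alpha,\beta)$.

(i) No point of $T\cap(\alpha,\beta)$ is flat.

(ii) $T\cap(\alpha,\beta)$ has exactly $Z$ points, and $h^{(r)}$ changes sign at each of them. The spline $h$ has $Z+2$ atoms. Their signs alternate and the last one is positive.

(iii) $h$ is anchored.

(iv) If a closed interval $J\subset(\alpha,\beta)$ contains $r+1+j$ points of $T$, then the zeros of $h$ in $J$ have total order at least $j$.
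\end{lemma}

\begin{proof}
If $x\in T$ is flat, then $h\mathbf 1_{[a,x]}\in\Sp(T)$, so this function equals $0$ or $h$. This proves that the support is an interval, and it proves (i).

Near a zero $z$ of order $k\le r$, the function $h$ is at least a positive multiple of $|t-z|^k$ on $[\alpha,\beta]$. So a spline supported in $[\alpha,\beta]$ that vanishes at every zero of $h$ to at least the same order is bounded in absolute value by a multiple of $h$.

Let $K=|T\cap(\alpha,\beta)|$. On $[\alpha,\infty)$, consider the combinations of the $K+1$ functions $(x-t)_+^r$, $x\in T\cap(\alpha,\beta]$, that vanish at the zeros of $h$ in $[\alpha,\beta)$ to at least the same orders. They form a space of dimension at least $K+1-Z$. If $\alpha>a$, then $\alpha$ is a flat point in $T$, so their extensions by zero belong to $\Sp(T)$. Minimality gives $K+1-Z\le1$, and Lemma \ref{lem:rolle} gives $Z\le K$. Hence $Z=K$.

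Consequently each gap of the list $L_{r-1}$ in the proof of Lemma \ref{lem:rolle} contains exactly one point of $T$, and $T\cap(\alpha,\beta)$ has no other points. At each such point the slope of $h^{(r-1)}$ strictly changes sign. Since $\sigma_h([\alpha,b])=0$ and $h>0$ just left of $\beta$, (ii) follows from (\ref{eq:top}).

Part (iii) is trivial if $\alpha>a$. If $\alpha=a$, it follows from $\min L_0\le\dots\le\min L_{r-1}\le x_1$.

For (iv), the elements of $\Sp(T)$ supported in $J$ form a space of dimension at least $j$. If the total order were less than $j$, a nonzero element would be bounded by a multiple of $h$. Its support is smaller than that of $h$, which contradicts minimality.
\end{proof}

\begin{lemma}\label{lem:insert}
Let $h$ be $T$-minimal, and let $T'$ be a finite set with $T\subseteq T'\subset(a,b]$. Then $h$ is a sum of at most $2^{|T'\setminus T|}$ $T'$-minimal splines $g$, each satisfying $\ord_tg=\ord_th$ for all $t$ in the interior of its support.
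\end{lemma}

\begin{proof}
By induction we may assume that $T'=T\cup\{y\}$. Let $V$ be the space of elements of $\Sp(T')$ that are bounded in absolute value by a multiple of $h$. Those without a knot at $y$ are multiples of $h$, so $\dim V\le2$. If $\dim V=1$, then $h$ is $T'$-minimal. Otherwise pick $g\in V$ with a knot at $y$. Then $y\in(\alpha,\beta)$, in the notation of Lemma \ref{lem:min}.

If $y$ is a flat point of $h$, put $g_1=h\mathbf 1_{[a,y]}$ and $g_2=h-g_1$.

Suppose that $y$ is not flat. Then $u=g/h$ extends continuously to $[\alpha,\beta]$. At zeros of order less than $r$ this follows from Taylor's formula. Near an interior flat point, which is not in $T'$ by Lemma \ref{lem:min}(i), both functions are polynomials. The same is true on one-sided neighborhoods of $\alpha$ and $\beta$.

We claim that $u$ is monotone. If not, there is an interval of values $\lambda$ that $u$ takes at least twice in $(\alpha,\beta)$. Choose such a $\lambda$ that is not taken at a zero of $h$ or on a whole interval. This excludes only finitely many values. Then $g-\lambda h$ has zeros of total order at least $Z+2$ in $[\alpha,\beta)$, and at most $Z+1$ knots in $(\alpha,\beta)$. This contradicts Lemma \ref{lem:rolle}.

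Replacing $g$ by a combination of $g$ and $h$, we may assume that $u$ decreases from $u(\alpha)=1$ to $u(\beta)=0$. Put $g_1=uh$ and $g_2=(1-u)h$.

In both cases $g_i/h$ is continuous and positive on the interior of the support of $g_i$, so the orders agree there. Also $\inf g_i/h=0$. Hence the elements of $\Sp(T')$ that are bounded by a multiple of $g_i$ form a subspace of $V$ that does not contain $h$. It is one-dimensional, so $g_i$ is $T'$-minimal.
\end{proof}

\subsection*{Two local constructions}

Let $y_0<\dots<y_r$ be equally spaced with step $\delta$. The powers $(y_j-t)^r$ form a basis of the polynomials of degree at most $r$. So for each such polynomial $P$ there is a unique function $\Gamma P=\sum_j\gamma_j(y_j-t)_+^r$ that equals $P$ for $t\le y_0$. It vanishes for $t\ge y_r$, and by scaling
\begin{equation}\label{eq:gamma}
\sum_j|\gamma_j|\le C\delta^{-r}\max_{[y_0,y_r]}|P|.
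\end{equation}

\begin{lemma}\label{lem:cut}
If $P\ge0$ on a compact interval $I$, then the $y_j$ can be chosen in the interior of $I$ so that $\delta\ge c|I|$ and $0\le\Gamma P\le P$ on $I$.
\end{lemma}

\begin{proof}
We may assume that $\max_IP=1$. For $0<\eta<1$, Markov's inequality gives an interval of length at least $c\eta|I|$, in the interior of $I$, on which $Q:=P-1$ satisfies $|Q|\le\eta$. Take it as $[y_0,y_r]$ and rescale it to $[0,r]$. Then $\Gamma1(t)=\mathbb P(U_1+\dots+U_r>t)$ for independent uniform variables $U_i$ on $[0,1]$. Hence $\Gamma1\ge c(r-t)^r$ and $1-\Gamma1\ge ct^r$ on $[0,r]$. By (\ref{eq:gamma}), $|\Gamma Q|\le C\eta(r-t)^r$ and $|Q-\Gamma Q|\le C\eta t^r$ there. It remains to take $\eta$ small.
\end{proof}

Suppose that a spline $h\ge0$ coincides with $P$ on $I$. Let $h_1$ equal $h$ left of $y_0$ and $\Gamma P$ from $y_0$ on, and let $h_2=h-h_1$. We call this \emph{cutting $h$ in $I$}. Both parts are nonnegative splines. The atoms of $h$ are divided between them, and the new atoms have total variation at most $C|I|^{-r}\max_Ih$.

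\begin{lemma}\label{lem:nodes}
Let $J$ be a compact interval, and let $h\in C^k(J)$ satisfy $|h^{(k)}|\ge\gamma>0$. Then there are $z_1,\dots,z_k\in J$ such that $|h(t)|\ge\frac{\gamma}{2^kk!}\prod_{i=1}^k|t-z_i|$ on $J$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. For $k\ge1$ let $z_1$ minimize $|h|$. Then
\[
|h(t)|\ge\tfrac12|h(t)-h(z_1)|=\tfrac12|t-z_1|\,|h_1(t)|,\qquad h_1(t):=\int_0^1h'(z_1+s(t-z_1))\,ds.
\]
Since $h^{(k)}$ has constant sign, $|h_1^{(k-1)}|\ge\gamma/k$. Apply induction to $h_1$.
\end{proof}

\subsection*{Splines with boundedly many knots}

Call a spline \emph{elementary} if it is $T$-minimal for some $T$ and its zeros in $(\alpha,\beta)$ have total order less than $r$. Then $Z\le2r-1$. An interior zero of order less than $r$ has even order, so $Z\le2r-2$ when $r$ is even. By Lemma \ref{lem:min}(ii), an elementary spline has at most $N_r$ atoms, of which at most $r$ are negative and at most $r+1$ are positive.

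\begin{lemma}\label{lem:bounded}
An anchored spline $h\ge0$ with $K$ knots is a finite sum of elementary splines of total cost at most $C(r,K)\|h\|$.
\end{lemma}

\begin{proof}
In this proof the constants may also depend on $K$. Normalize $h$ so that $\sup|h^{(r)}|=1$. Then $\|h\|\ge1/r!$, so it suffices to bound the total cost by a constant.

Call $T$ \emph{$A$-spaced} for a function $g$ if $g\le A|I|^r$ on every interval $I$ between consecutive points of $T\cup\{a\}$. If this holds and $0\le g\in\Sp(T)$, then Markov's inequality and (\ref{eq:top}) give
\begin{equation}\label{eq:spaced}
\sup|g^{(r)}|\le CA,\qquad\|g\|\le CA|T|.
\end{equation}

\emph{Step 1: spreading out the knots.} For a knot $x$ of $h$ put $\rho_x:=\max_{0\le j<r}|h^{(j)}(x)|^{1/(r-j)}$. Taylor's formula gives
\begin{equation}\label{eq:rho}
h(t)\le(\rho_x+|t-x|)^r\quad\text{for all }t\ge a.
\end{equation}
As $h$ is anchored and is flat at $b$, (\ref{eq:small}) gives $\rho_x\le\min(x-a,b-x)$.

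We go through the knots in turn and construct a spline $g_x$ for each. If $\rho_x=0$, put $g_x=0$. Otherwise let $J=[x-\eta\rho_x,x+\eta\rho_x]\subset(a,b)$, where $\eta\le1/3$ is fixed below. Let $k<r$ attain the maximum that defines $\rho_x$. On $J$, Taylor's formula gives
\[
|h^{(k)}-h^{(k)}(x)|\le(e^\eta-1)\rho_x^{r-k}\le\tfrac12\rho_x^{r-k}.
\]
By Lemma \ref{lem:nodes} there are $z_1,\dots,z_k\in J$ such that
\begin{equation}\label{eq:below}
h(t)\ge c\rho_x^{r-k}\prod_i|t-z_i|\quad\text{on }J.
\end{equation}
Let $q(t)=s_x(x-t)_+^r-R(t)$, where $R$ is the Hermite interpolant of the first term at $z_1,\dots,z_k$ (with $R=0$ if $k=0$). Since $|s_x|\le1$, the interpolation remainder formula gives $|q|\le C|J|^r$ on $J$.

In each half of $J$, take the longest open subinterval that contains no $z_i$, no knot of $h$, and no previously chosen auxiliary point. Divide it into $r+2$ equal parts by $r+1$ new \emph{auxiliary points}. These parts have length at least $c|J|$. Let $g_x$ equal $q$ between the two groups of auxiliary points. Continue it to the right by $\Gamma P$ and to the left by $P-\Gamma P$, where in each case $P$ is the polynomial piece of $q$ on that side and $\Gamma$ uses that group.

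Then $g_x$ is a spline supported in $J$. Its coefficient at $x$ is $s_x$, and its other knots are auxiliary. By (\ref{eq:gamma}), $|g_x^{(r)}|\le C$, so $|g_x^{(k)}|\le C|J|^{r-k}$. Near each $z_i$ the function $g_x$ coincides with $q$ or with $0$, so it vanishes at $z_1,\dots,z_k$, counted with multiplicity. The remainder formula and (\ref{eq:below}) yield
\[
|g_x(t)|\le C(\eta\rho_x)^{r-k}\prod_i|t-z_i|\le C\eta\,h(t)\quad\text{on }J.
\]
The constants so far do not depend on $\eta$. Fix $\eta=\eta(r,K)$ so that $|g_x|\le h/(2K)$ for all $x$, and put
\[
h_x:=h-\sum_{x'}g_{x'}+Kg_x.
\]
Then $0\le h_x\le2h$, and $h$ is the average of the $K$ splines $h_x$. Moreover $h_x\in\Sp(T_x)$, where $T_x$ consists of $x$, the auxiliary points, and the knots $x'$ with $\rho_{x'}=0$.

We check that $T_x$ is $C$-spaced for $h$. Let $I$ lie between consecutive points of $T_x\cup\{a\}$. Suppose first that $I$ has an auxiliary endpoint, and let the one chosen last belong to the knot $x'$. Then $|I|\ge c\rho_{x'}$, and (\ref{eq:rho}) at $x'$ gives $h\le C|I|^r$ on $I$. Otherwise either some endpoint is a knot $x'$ with $\rho_{x'}=0$, or $I=[a,x]$ and $\rho_x\le|I|$. Again (\ref{eq:rho}) gives the bound.

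By Carath\'eodory's theorem, $h_x$ is a sum of at most $|T_x|$ $T_x$-minimal splines, each at most $2h$. So it remains to treat a $T$-minimal spline $g$ such that $|T|\le C$ and $T$ is $C$-spaced for $g$.

\emph{Step 2: separating the zeros.} Let $v_1\le\dots\le v_n$ list the zeros of $g$ in the interior of its support, repeated according to order. Then $n\le|T|$ by Lemma \ref{lem:min}(ii). For $1\le i\le n-r+1$ let $J_i=[v_i,v_{i+r-1}]$. By (\ref{eq:spaced}) and (\ref{eq:small}),
\begin{equation}\label{eq:Ji}
g(t)\le C\big(|J_i|+\operatorname{dist}(t,J_i)\big)^r.
\end{equation}
We enlarge $T$ for each $i$ in turn. If $J_i$ is a single point, which is then flat, add that point. Otherwise take the longest open subinterval of $J_i$ that contains no zero of $g$ and no point of the current set, and add the $r+2$ points that divide it into equal parts. Each new interval between consecutive points has an endpoint in $J_i$ and length at least $c|J_i|$. By (\ref{eq:Ji}), the final set $T'$ is $C$-spaced for $g$. Also $|T'|\le C$.

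Lemma \ref{lem:insert} writes $g$ as a sum of at most $C$ $T'$-minimal splines $e\le g$. Each has cost at most $C$ by (\ref{eq:spaced}). In the interior of its support, $e$ has the same zeros as $g$, with the same orders. If their total order were at least $r$, that interior would contain some $J_i$. It would then contain a flat point of $e$ that lies in $T'$, or a closed interval without zeros that holds at least $r+2$ points of $T'$. This contradicts Lemma \ref{lem:min}(i) or (iv). So every $e$ is elementary.
\end{proof}

\subsection*{Proofs of the results of Section \ref{sec:main}}

\begin{proof}[Proof of Proposition \ref{prop:up}]
Let $T$ be the set of knots of $h$. Consider the closed pointed cone of those $g\ge0$ in $\Sp(T)$ whose coefficients are zero or have the same signs as the corresponding coefficients of $h$. Write $h=\sum_ih_i$ with each $h_i$ on an extreme ray. Each $h_i$ is minimal for its own set of knots: if $g$ has its knots among those of $h_i$ and $|g|\le h_i$, then $h_i\pm\eta g$ lie in the cone for small $\eta$. The atoms of the $h_i$ do not cancel in $(a,b]$. Therefore
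\[
\sum_i|\sigma_{h_i}|((a,b])=|\sigma_h|((a,b]),\qquad\sum_i\|h_i\|\le2\|h\|.
\]

Group the knots in the interior of the support of $h_i$ into disjoint consecutive blocks of $2r+1$, leaving at most $2r$ over. Let $J$ be the convex hull of a block. By Lemma \ref{lem:min}(iv), the zeros of $h_i$ in $J$ have total order at least $r$. Since $h_i^{(r)}$ changes sign at each knot of the block, $|h_i^{(r)}|\le r!\,|\sigma_{h_i}|(J)$ on $J$. By (\ref{eq:small}), $h_i\le C|J|^r|\sigma_{h_i}|(J)$ on $J$. So cutting $h_i$ in the longest interval between consecutive knots of the block creates new atoms of total variation at most $C|\sigma_{h_i}|(J)$.

Given an integer $L\ge1$, number the blocks, choose the residue class modulo $L$ whose blocks carry the least mass, and cut in all of its blocks. Do this for every $i$. The new atoms have total variation at most $C\|h\|/L$, and every piece has at most $C_0L$ atoms, where $C_0$ depends only on $r$. Every piece is anchored. Indeed, the first piece of $h_i$ agrees with $h_i$ up to and beyond its smallest knot, so Lemma \ref{lem:min}(iii) applies, and the other pieces vanish near $a$.

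(i) Take $L=1$ and apply Lemma \ref{lem:bounded} to each piece.

(ii) For $r\le m<2C_0$ this follows from (i). For $m\ge2C_0$ take $L=\lfloor m/(2C_0)\rfloor$. As long as two pieces have atoms of opposite signs at $a$, merge the one with the smaller atom with the fraction of the other that cancels this atom. The process ends after finitely many steps, and a merged piece is never used again. Each resulting piece has at most $2C_0L\le m$ atoms. Their total variation in $(a,b]$ is at most $|\sigma_h|((a,b])+C\|h\|/L$, and at $a$ it equals $|\sigma_h|(\{a\})$.

(iii) The $h_i$ now vanish near $a$, so $\sum_i\|h_i\|=\|h\|$, and we may assume that $h$ is minimal. Let $s_I$ be the value of $h''/2$ on an interval $I$ between consecutive knots. These values alternate in sign, so $\|h\|=2\sum_I|s_I|$. Every interior zero is flat and is not a knot, and each $I$ contains at most one. Split $h$ into its restrictions to the intervals between consecutive zeros. A zero in $I$ adds $2|s_I|$ to the cost, so the total cost is at most $2\|h\|$. By the flat case in the proof of Lemma \ref{lem:insert}, the restrictions are minimal. They have no interior zeros, so they are elementary.
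\end{proof}

\begin{lemma}\label{lem:face}
Let $h=\int g\,d\pi$ be a mixture, and let $k=\ord_zh$. Then $\ord_zg\ge k$ for almost every $g$. If $k<r$, equality holds on a set of positive measure.
\end{lemma}

\begin{proof}
For $j<r$ we have $h^{(j)}(z)=\int g^{(j)}(z)\,d\pi$. If $\ord_zg\ge j$, then $g^{(j)}(z)\ge0$, because $g\ge0$ to the right of $z$. Both claims follow by induction on $j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}]
We begin with a count. Let $g\ge0$ be a spline that is flat at $a$, and let $[\alpha,\beta]$ be a connected component of its support. Then $\alpha$ and $\beta$ are flat points, and both are atoms of $g$. Suppose that the zeros in $(\alpha,\beta)$ have total order $k$. By Lemma \ref{lem:rolle}, $g$ has at least $r+k+2$ atoms in $[\alpha,\beta]$.

(i) Let $k$ be the largest even integer less than $r$, and let $z\in(a,b)$. Apply Lemma \ref{lem:cut} to $(t-z)^k$ on each side of $z$. This gives a spline $h\ge0$, supported in $(a,b)$, that equals $(t-z)^k$ near $z$. By Lemma \ref{lem:face}, every mixture that represents $h$ gives positive weight to splines that are flat at $a$ and have order exactly $k$ at $z$. These have at least $r+k+2=N_r$ atoms.

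(ii) After an affine change of variable we may take $[a,b]=[-1,M+1]$ for a positive integer $M$. Let $0<\delta<1$. Let $h$ be the spline that vanishes outside $[0,M]$ and on $[0,M]$ satisfies $h''/2=1$ within distance $\delta/2$ of an integer and $h''/2=-\delta/(1-\delta)$ elsewhere. It is nonnegative, it vanishes at the integers, and
\[
\|h\|=2(M+1)+2M\delta/(1-\delta).
\]
Suppose that $h=\int g\,d\pi$, where each $g$ has at most four atoms. Almost every $g$ is flat at $a$ and vanishes at the integers. By the count above, a nonzero such $g$ has connected support and no interior zero. So it is supported in a single interval $[j,j+1]$. The splines supported in $[j,j+1]$ integrate to $h\mathbf 1_{[j,j+1]}$, whose cost is at least $4$ for $0\le j<M$. Hence $\int\|g\|\,d\pi\ge4M$. This exceeds $A\|h\|$ when $M$ is large and $\delta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
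(i) Subtracting the two equations in (\ref{eq:dec}) shows that a decomposition implies $\mu\preceq_p\nu$. Conversely, let $\mu\preceq_p\nu$ be finitely supported, and write $\nu-\mu=\sigma_h$. Then $\|h\|\le2$. Split $h=\sum_ig_i$ as in Proposition \ref{prop:up}(ii), and put
\[
\zeta:=\sum_i\sigma_{g_i}^--\sigma_h^-=\sum_i\sigma_{g_i}^+-\sigma_h^+.
\]
This measure is nonnegative, and its mass is $\frac12(\sum_i\|g_i\|-\|h\|)\le C/m$. Each pair $(\sigma_{g_i}^-,\sigma_{g_i}^+)$ is a multiple of an element of $\mathcal E_m$. The common part $\mu-\sigma_h^-=\nu-\sigma_h^+$ is accounted for by pairs $(\delta_x,\delta_x)\in\mathcal E_m$. This gives (\ref{eq:dec}) with a finitely supported $\pi$.

For general laws, round $\mu$ down and $\nu$ up to a finite grid that contains $a$ and $b$. This preserves the order, because $(p,a,b)$-convex functions are increasing. As the mesh tends to $0$, the resulting measures $\zeta$ and $\pi$ have bounded masses and live on the compact metrizable spaces $[a,b]$ and $\mathcal E_m$. A subsequence converges weakly, and (\ref{eq:dec}) passes to the limit. The claim about moments is Lemma \ref{lem:face} at $z=a$.

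(ii) Let $\bar B_j$ be the $1$-periodic function that equals the $j$th Bernoulli polynomial on $[0,1)$. For $j\ge2$ it is of class $C^{j-2}$, its polynomial pieces are monic of degree $j$, and $\bar B_{j+1}'=(j+1)\bar B_j$. Put $D(x)=\bar B_{r+1}(x)-\bar B_{r+1}(x+\frac12)$. This is a $C^{r-1}$ function with $D(x+\frac12)=-D(x)$. The function $D^{(r)}/r!$ equals $-(r+1)/2$ on $(0,\frac12)$ and $(r+1)/2$ on $(\frac12,1)$.

Let $\theta$ minimize $D$, and let $\Lambda=\theta+\frac12\mathbb Z$. Then $D(\theta)<0$. Since $D'(\theta)=0$, the function $\bar B_r$ takes a single value $\gamma$ on $\Lambda$.

The periodic function $H(t)=D(\theta-t)-D(\theta)$ is nonnegative and vanishes at the integers. Take $[a,b]=[-1,M+1]$ again. Use Lemma \ref{lem:cut} to cut $H$ once in $(-1,0)$ and once in $(M,M+1)$, each time in an interval of length $1/2$ without breaks, and keep the middle part $h$. This spline vanishes near $a$ and at the integers. By (\ref{eq:top}), up to a measure whose total variation is bounded independently of $M$,
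\[
\sigma_h=(r+1)\sum_{j=0}^{M-1}\big(\delta_{\theta+j+1/2}-\delta_{\theta+j}\big).
\]
Let $\mu$ and $\nu$ be the normalized negative and positive parts of $\sigma_h$. As $M\to\infty$,
\begin{equation}\label{eq:limits}
\int\bar B_{r+1}\,d(\nu-\mu)\to-D(\theta)>0,\qquad(\mu+\nu)(\Lambda^c)\to0.
\end{equation}

We claim that if a spline $g\ge0$ has at most $2m+1$ atoms, is flat at $a$, and vanishes at the integers, then
\begin{equation}\label{eq:cert}
\Big|\int\bar B_{r+1}\,d\sigma_g\Big|\le Cm\,|\sigma_g|(\Lambda^c).
\end{equation}
The components of the support of $g$ can be treated separately, since their atoms are disjoint. So assume that the support is an interval. By Lemma \ref{lem:rolle}, its length is at most $2m+2$. Let $j$ be an integer within distance $1$ of it, and put
\[
F(x)=(x-j)\big(\bar B_r(x)-\gamma\big)-\bar B_{r+1}(x).
\]
The terms of degree $r+1$ cancel, so $F$ is a $C^{r-2}$ piecewise polynomial of degree at most $r$ with breaks at the integers. On $[a,b]$ it is therefore a linear combination of a polynomial of degree at most $r$ and the functions $(x-i)_+^r$ and $(x-i)_+^{r-1}$, for integers $i\in(a,b)$. The measure $\sigma_g$ annihilates all of these, because $g$ is flat at $a$ and $g(i)=g'(i)=0$. Thus
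\[
\int\bar B_{r+1}\,d\sigma_g=\int(x-j)\big(\bar B_r(x)-\gamma\big)\,d\sigma_g(x).
\]
The last integrand vanishes on $\Lambda$ and is bounded by $Cm$ on the support of $g$. This proves (\ref{eq:cert}).

Now take an $m$-decomposition of $(\mu,\nu)$ with excess $\varepsilon$. By Lemma \ref{lem:face}, (\ref{eq:cert}) applies to $\sigma_g=\nu'-\mu'$ for almost every pair. Integrating gives
\[
\Big|\int\bar B_{r+1}\,d(\nu-\mu)\Big|\le Cm\big((\mu+\nu)(\Lambda^c)+2\varepsilon\big).
\]
By (\ref{eq:limits}), $\varepsilon\ge c/m$ once $M$ is large enough in terms of $m$.

(iii) Let $\mu$ and $\nu$ be the normalized negative and positive parts of $\sigma_h$, where $h$ is the spline of Proposition \ref{prop:low}(i). A $p$-decomposition would exhibit $h$ as a mixture of splines with at most $2p+1<N_r$ atoms, which is impossible.

In both (ii) and (iii) the spline $h$ vanishes near $a$, so $\mu$ and $\nu$ have the same first $p+1$ moments.
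\end{proof}

\end{document}
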